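# Agnostic Tensor Decomposition in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tensor decomposition is a standard tool for learning latent variable models and neural networks. A third order tensor with well-conditioned components can be decomposed efficiently when the noise is small. Much less is known when the tensor is arbitrary and the goal is to compete with its best decomposition. Existing relative error algorithms take time exponential in the rank $k$, or return about $k^2$ terms.

We solve this problem for decompositions whose factor matrices have condition parameter $\kappa$. Our first algorithm runs in fixed polynomial time and returns $k$ terms with Frobenius error $\mathrm{poly}(\kappa)\cdot\mathrm{OPT}$. The factor does not depend on the dimension, the rank or the weights. Our second algorithm returns $O(k)$ terms with error $(1+\gamma)\mathrm{OPT}$, in polynomial time for constant $\kappa$ and $\gamma$.

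As an application, we obtain a polynomial time approximation scheme for agnostically learning two-layer networks with incoherent neurons under Gaussian inputs. The width can be any polynomial in the dimension, and the output weights can have any signs and sizes.

## 1 Introduction

The best low rank approximation of any matrix can be computed from its singular value decomposition. For tensors, even computing the rank is NP-hard [11]. Learning algorithms therefore work with well-conditioned components, for which Jennrich's algorithm finds an exact decomposition [13]. However, a moment tensor has this form only if the model is correct. Under misspecification the error has no structure and does not shrink with more samples.

Formally, we are given an arbitrary $T\in\mathbb R^{n\times n\times n}$, and we compete with tensors

$$S=\sum_{j=1}^k a_j\,u_j\otimes v_j\otimes w_j,\qquad a_j\ge0, \tag{1}$$

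where each of the three factor matrices has unit columns and singular values in $[1/\kappa,\kappa]$. Let

$$\mathrm{OPT}=\min_S\|T-S\|, \tag{2}$$

in the Frobenius norm. *Can we find, in polynomial time, $k$ rank one terms with error $O(\mathrm{OPT})$?* To our knowledge this was open even for orthonormal components ($\kappa=1$), and even if $O(k)$ terms are allowed.

The difficulty is that a small relative error can be far larger than any one component. With unit weights, one percent of noise has norm about $0.01\sqrt k$. It can erase many components and plant many false ones. Moreover, the weights may span exponentially many orders of magnitude.

We answer the question positively. We give each component its own noise level, and show that the squares of these levels sum to $O(\kappa^2\mathrm{OPT}^2)$. We then recover the components to accuracies set by their own levels, apart from a set whose total weight can be charged to the noise. This loses no factor of $n$ or $k$.

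## Related Work

**Relative error approximation.** Bhaskara, Charikar and Vijayaraghavan [3] obtain a constant factor against bounded decompositions, in time exponential in $k^2$. Song, Woodruff and Zhong [16] obtain a factor $1+\gamma$, either with rank $k$ in time exponential in $k^2/\gamma$, or with rank $O(k^2/\gamma^2)$ in polynomial time. These results need no conditioning. On the class (1), we remove the exponential time and the quadratic rank together.

**Robust decomposition.** The analyses of Jennrich's algorithm and of the power method require noise that is polynomially smaller than the weights [2, 1]. Ma, Shi and Steurer [14] and Schramm and Steurer [15] tolerate noise whose flattenings have small constant spectral norm. The closest results are in [15] and in the work of Hopkins, Schramm and Shi [10]. They handle Frobenius errors of order $\sqrt k$ and approximately recover most components of comparable weight, but give no relative error guarantee.

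**Agnostic learning of networks.** Approximation schemes are known for one ReLU [6, 19]. For networks with positive output weights, the realizable problem was recently solved [7, 18], and Zheng [18] gives an agnostic factor $O(k^3\log^{9/2}(2k/\varepsilon))$. The robust learner for multi-index models in [8] takes time exponential in the number of relevant directions.

**Techniques.** Truncating large singular values and then contracting with a Gaussian vector is from [14, 15]. Lemma F.1 is a localized form of that step. Our preconditioner is a regularized variant of alternating tensor scaling [4]. We also use the subspace power iteration [12], online ridge leverage scores [5], and the greedy argument behind weak regularity [9].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the spectral norm. We view a tensor as the linear map $x\mapsto T(x)=T(x,\cdot,\cdot)$ from vectors to matrices, with adjoint $T^*$. Throughout, $n\ge2$ and $1\le k\le n$. The notation $A\lesssim B$ means $A\le(2\kappa)^CB$ for an absolute constant $C$. We count real arithmetic operations, and treat Gaussian sampling, singular value decompositions and distances to ellipsoids as exact.

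**Definition 2.1.** *Vectors $u_1,\dots,u_k$ are $\kappa$-conditioned if $\|c\|/\kappa\le\|\sum_jc_ju_j\|\le\kappa\|c\|$ for all $c$. Their duals $u_j^*$ are the vectors in their span with $\langle u_i^*,u_j\rangle=\mathbb 1_{i=j}$.*

The duals are also $\kappa$-conditioned, so $\|u_j^*\|\le\kappa$. Applying the singular value bounds one fiber at a time gives the following.

**Lemma 2.2.** *If $u_1,\dots,u_k$ are $\kappa$-conditioned, then for all tensors $Z_j$ and $R$,*

$$\kappa^{-2}\sum_j\|Z_j\|^2\le\Big\|\sum_ju_j\otimes Z_j\Big\|^2\le\kappa^2\sum_j\|Z_j\|^2,\qquad\sum_j\|R(u_j)\|^2\le\kappa^2\|R\|^2 .$$

Fix $S$ as in (1), and let $E=T-S$ and $X_j=v_jw_j^\top$. By Lemma 2.2 the $X_j$ are $\kappa$-conditioned. For a precision $\zeta\in(0,1)$, let $\eta=\|E\|+\zeta\|T\|$. An *atom* is a rank one matrix of norm one. Let $d_\pm(X,Y)=\min_\pm\|X\pm Y\|$.

**Definition 2.3.** *For a nonempty list $L$ of atoms, let $\theta_j=\min_{X\in L}d_\pm(X,X_j)$ and $\mathrm{cost}(L)=(\sum_ja_j^2\theta_j^2)^{1/2}$.*

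We normalize $\|T\|=1$. We may assume $\|E\|\le1$. Indeed, this holds for the minimizer in (2), and when it fails, $\sum_ja_j^2\le4\kappa^2\|E\|^2$ and every list has cost $\lesssim\eta$. In particular, $a_j\le2\kappa$.

The *noise level* of component $j$ is

$$e_j=\max\big\{\|E(u_j^*,\cdot,\cdot)\|,\ \|E(\cdot,v_j^*,\cdot)\|,\ \|E(\cdot,\cdot,w_j^*)\|,\ \zeta/\sqrt n\big\}.$$

Lemma 2.2 gives

$$\sum_je_j^2\le3\kappa^2\eta^2. \tag{3}$$

**Definition 2.4.** *For $A>0$, the residual of a matrix $X$ at level $A$ is $r_A(X)=\min_{\|x\|\le\kappa/A}\|X-T(x)\|$.*

The residual is convex, even and 1-Lipschitz in $X$, and nondecreasing in $A$. Near $X_j$, it measures the distance to $X_j$ up to the noise level of that one component.

**Lemma 2.5.** *If $A\le a_j$, then $r_A(X_j)\le e_j/a_j$. Moreover, for every $A>0$ and every atom $X$ with $\|X-X_j\|\le\frac1{2\kappa}$:*

1. *$\|X-X_j\|\le4\kappa\,(r_A(X)+e_j/A)$.*
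2. *If $r_A(X)\le\frac1{4\kappa}$, then $A\le4\kappa(a_j+e_j)$.*

The proof is in Appendix F. From now on, the *levels* are the powers of two in $[\zeta/(2\sqrt n),2\kappa]$.

## 3 Main Theorem

**Theorem 3.1** (Main Theorem). *There is an absolute constant $C$ such that the following holds. Given any $T\in\mathbb R^{n\times n\times n}$, $k\le n$, $\kappa\ge1$ and $\zeta,\gamma\in(0,1)$, with probability at least $0.99$:*

1. *In time $\mathrm{poly}(n,\log(\kappa/\zeta))$, we find $k$ rank one tensors whose sum $\widehat T$ satisfies*
$$\|T-\widehat T\|\le(2\kappa)^C\,\mathrm{OPT}+\zeta\|T\|.$$
2. *In time $n^{(2\kappa/\gamma)^C}\mathrm{polylog}(2/\zeta)$, we find at most $(2\kappa)^C\gamma^{-6}k$ rank one tensors whose sum $\widehat T$ satisfies*
$$\|T-\widehat T\|\le(1+\gamma)\,\mathrm{OPT}+\zeta\|T\|.$$

**Remarks.** Nothing is assumed about the weights or the size of OPT. The precision $\zeta$ can be exponentially small. In part 1 the degree of the polynomial does not depend on $\kappa$, and for orthonormal components the approximation factor is an absolute constant. The output is not required to be $\kappa$-conditioned.

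The algorithm has three phases, analyzed in Appendices B, C and D.

**Theorem 3.2** (Phase I). *Given $T,\kappa,\zeta$, in time $\mathrm{poly}(n,\log(\kappa/\zeta))$ we find a list $L$ of atoms such that, with probability at least $0.995$, $\mathrm{cost}(L)\lesssim\eta$.*

**Theorem 3.3** (Phase II). *Given also $k$ and a list $L$, in time $\mathrm{poly}(n,|L|,\log(\kappa/\zeta))$ we find at most $k$ atoms of cost $\lesssim\eta+\mathrm{cost}(L)$.*

**Theorem 3.4** (Phase III). *Given at most $k$ atoms of cost $\lesssim\eta$, in time $n^{(2\kappa/\gamma)^{O(1)}}$ we find $\lesssim\gamma^{-6}k$ rank one tensors whose sum satisfies $\|T-\widehat T\|\le\|E\|+\gamma\eta$ with probability at least $0.995$.*

*Proof for Theorem 3.1.* Let $S$ attain OPT. Phases I and II give at most $k$ atoms $Y_i$ of cost $\lesssim\eta$. Project $T$ onto the linear space

$$F_0=\Big\{\sum_iz_i\otimes Y_i:\ z_i\in\mathbb R^n\Big\},$$

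whose elements have rank at most $k$. Replacing each $X_j$ in $S=\sum_ja_ju_j\otimes X_j$ by the nearest $\pm Y_i$ gives an element of $F_0$. By Lemma 2.2,

$$\mathrm{dist}(T,F_0)\le\|E\|+\kappa\cdot\mathrm{cost}(\{Y_i\})\lesssim\eta. \tag{4}$$

Dividing $\zeta$ by a fixed power of $2\kappa$ proves part 1. Part 2 follows from Theorem 3.4. □

## 4 Overview of the Proofs

**General Picture.** The slice $T(u_j^*)$ is within $e_j$ of $a_jX_j$, however large the other weights are and however much noise lies elsewhere. So we search for atoms close to slices of $T$. By (3), accuracy $e_j/a_j$ is enough. From a starting point within $O(1/\kappa)$ of $X_j$, Lemma 2.5 lets a Gauss–Newton iteration reach this accuracy.

**Technical difficulty: Phase I.** A random slice reveals a component with probability $n^{-O(1)}$ if the flattenings of the tensor have spectral norm comparable to the weight of that component. Noise, heavier components and poor conditioning all violate this condition.

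We therefore whiten the first mode, and shrink the other two until their flattenings have norm barely above one. The danger is that this shrinks $X_j$ to nothing. It does not, because the slices at $v_j^*$ and $w_j^*$ have rank nearly one. Their Frobenius norms are then close to their spectral norms, which the whitening already controls. Undoing the scaling is unstable only on a subspace whose dimension can be charged to the noise.

**Technical difficulty: Phase II.** The list has many duplicates and false atoms, and one direction of noise can support many of them. We scan it from heavy to light and accept an atom only if its ridge leverage score is small. Accepted false atoms must then use essentially different directions of noise, which bounds their total weight. A true atom is rejected only if it correlates with the errors of heavier accepted atoms, and this bounds the weight that we miss.

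**Technical difficulty: Phase III.** Greedily adding rank one terms would finish the proof, but finding the best rank one term is hard. We show that an additive error proportional to two local slice norms is achievable. This suffices because, to first order, each term of the remaining error contains two true factors.

## 5 Application to Two-layer Networks

Let $x\sim\mathcal N(0,I_d)$ with $d\ge2$, and let $h_r$ be the normalized Hermite polynomials. For integers $p\ge1$ and $D\ge3p$, and for $\nu\in(0,1]$, let $\mathcal C$ be the class of functions

$$f(x)=\sum_jg_j(\langle q_j,x\rangle),\qquad\|q_j\|=1,\qquad g_j=\sum_rc_{j,r}h_r,$$

with any number of terms, such that

- **(a)** the tensors $q_j^{\otimes p}$ are $\kappa$-conditioned;
- **(b)** $\sum_{r>D}r\,c_{j,r}^2\le\nu p\sum_{r=3p}^Dc_{j,r}^2$ for every $j$.

The functions $g_j$ are unknown and may differ. Condition (b) is invariant under scaling, so the output weights are unrestricted.

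**Theorem 5.1.** *Let $y$ be any label with $\mathbb Ey^4\le1$, and let $\varepsilon\in(0,1)$. With $(d^D\kappa/\varepsilon)^{O(1)}$ samples and time, we find an efficiently computable $h$ such that, with probability at least $0.9$,*

$$\mathbb E(y-h(x))^2\le\big(1+(2\kappa)^C\nu\big)\inf_{f\in\mathcal C}\mathbb E(y-f(x))^2+\varepsilon .$$

The proof is in Appendix E.

**Directions.** If $k\max_{i\ne j}|\langle q_i,q_j\rangle|^p\le1/2$, then (a) holds with $\kappa=\sqrt2$ by Gershgorin's theorem. For $k=d^c$ random directions and large $d$, $p=\lfloor2c\rfloor+1$ suffices with high probability.

**ReLU.** Here $c_r^2=\Theta(r^{-5/2})$ for even $r\ge2$, and $c_r=0$ for odd $r\ge3$. So (b) holds with $D=O(p/\nu^2)$. For constant $\kappa$, we get the factor $1+\gamma$ in time $d^{O(p/\gamma^2)}\mathrm{poly}(1/\varepsilon)$.

**Other activations.** Let $\sigma$ be Lipschitz and not affine. The functions $t\mapsto\sigma(st+b)$, with $s\in[1/B,B]$ and $|b|\le B$, form a compact set in the Sobolev norm $(\sum_r(1+r)c_r^2)^{1/2}$. None is a polynomial, so each satisfies (b) strictly for large $D$. The strict inequality defines open sets that increase with $D$, so a single $D=D(\sigma,B,p,\nu)$ works for all of them. Hence every such activation has a polynomial time approximation scheme for constant $B,p,\kappa$.

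## 6 Discussions

We have not optimized the exponents, which are very large. The learner in Theorem 5.1 is improper.

Some polynomial dependence on $\kappa$ should be expected in part 1 of Theorem 3.1. Given any decomposition with unit factors, append $k$ coordinates, replace $u_j$ by $u_j$ plus $s$ times the $j$-th new basis vector, and normalize. Do the same for $v_j$ and $w_j$. For small $s$ this gives $\kappa=O(1/s)$ and moves the tensor by $O(s\sum_ja_j)$. A factor $\kappa^{1-\Omega(1)}$ would therefore fit arbitrary overcomplete tensors with $k$ terms, to exponentially small error, in polynomial time.

It remains open whether the factor $1+\gamma$ is possible with exactly $k$ terms, and whether conditioning in only two of the modes is enough.

## References

[1] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. JMLR, 2014.

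[2] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC, 2014.

[3] A. Bhaskara, M. Charikar, A. Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. COLT, 2014.

[4] P. Bürgisser, A. Garg, R. Oliveira, M. Walter, A. Wigderson. Alternating minimization, scaling algorithms, and the null-cone problem from invariant theory. ITCS, 2018.

[5] M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX, 2016.

[6] I. Diakonikolas, S. Goel, S. Karmalkar, A. Klivans, M. Soltanolkotabi. Approximation schemes for ReLU regression. COLT, 2020.

[7] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[8] I. Diakonikolas, G. Iakovidis, D. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

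[9] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[10] S. Hopkins, T. Schramm, J. Shi. A robust spectral algorithm for overcomplete tensor decomposition. COLT, 2019.

[11] J. Håstad. Tensor rank is NP-complete. J. Algorithms, 1990.

[12] J. Kileel, J. Pereira. Subspace power method for symmetric tensor decomposition. arXiv:1912.04007.

[13] S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. SIAM J. Matrix Anal. Appl., 1993.

[14] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.

[15] T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT, 2017.

[16] Z. Song, D. Woodruff, P. Zhong. Relative error tensor low rank approximation. SODA, 2019.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

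[18] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

[19] A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. arXiv:2612.46328.

## A Flowchart of the Proofs

Appendices B and C state the lemmas for the first two phases and derive the theorems from them. Those lemmas are proved in Appendices G and H. Appendix F contains the shared tools.

- Lemmas 2.5 and F.1 → Lemmas B.1–B.5 → Theorem 3.2.
- Lemmas 2.5 and F.2 → Lemmas C.1–C.3 → Theorem 3.3.
- Lemma F.1 → Theorem 3.4.
- Theorem 3.2 and Lemma F.3 → Theorem 5.1.

## B Phase I: Listing the Components

For positive definite $H_1,H_2,H_3$, define the scaled tensor

$$T'(x,y,z)=T(H_1^{1/2}x,H_2^{1/2}y,H_3^{1/2}z).$$

Define $\Phi_1\succeq0$ by $x^\top\Phi_1x=\|H_2^{1/2}T(x,\cdot,\cdot)H_3^{1/2}\|^2$, and define $\Phi_2,\Phi_3$ in the same way for the other modes. Then $\Phi_m$ does not depend on $H_m$, and $\|T'\|^2=\mathrm{Tr}(H_m\Phi_m)$.

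**Lemma B.1** (Scaling). *For $\lambda\in(0,1]$, in time $\mathrm{poly}(n,\log(1/\lambda))$ we find $H_1,H_2,H_3$ with $H_1=(\lambda I+\Phi_1)^{-1}$ and, for $m=2,3$,*

$$H_m\preceq I,\qquad\Phi_m/1.005\preceq H_m^{-1}\preceq2I+0.999\,\Phi_m. \tag{5}$$

In particular, $H_1\preceq I/\lambda$, and every unit vector $x$ satisfies

$$\|T'(x,\cdot,\cdot)\|\le1,\qquad\|T'(\cdot,x,\cdot)\|^2\le1.005,\qquad\|T'(\cdot,\cdot,x)\|^2\le1.005. \tag{6}$$

Components with little noise survive this scaling, and few directions shrink by much.

**Lemma B.2.** *If $e_j^2\le\lambda$, then $\|H_2^{1/2}v_j\|$ and $\|H_3^{1/2}w_j\|$ are $\Omega(1/\kappa)$, and $a_j\|H_1^{1/2}u_j\|=O(\kappa^2)$.*

**Lemma B.3.** *Let $K$ be a large enough constant times $\kappa^8$. For $m=2,3$, let $Q_m$ project onto the eigenvectors of $H_m^{-1}$ with eigenvalue at most $K$. Then $\mathrm{rank}(I-Q_m)\le N_\lambda$, where $\sum_\lambda\lambda N_\lambda\lesssim\eta^2$ and the sum is over powers of two.*

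Let $t_0=1/(96\kappa)$. The next two lemmas find a starting point and refine it.

**Lemma B.4.** *There is $\omega=(2\kappa)^{-O(1)}\le\frac1{2\kappa}$ with the following property. Given the scaling at $\lambda$, in time $\mathrm{poly}(n,\log\kappa)$ we find a random list of atoms. For each $j$ such that*

$$e_j^2\le\lambda\le\omega^2a_j^2\qquad\text{and}\qquad\|(I-Q_2)v_j\|,\ \|(I-Q_3)w_j\|\le t_0/8, \tag{7}$$

*the list contains an atom within $t_0$ of $X_j$ with probability at least $1-\frac1{200n}$.*

**Lemma B.5.** *Given an atom $X$ and a level $A$, in time $\mathrm{poly}(n,\log(\kappa/\zeta))$ we find a list of atoms. If $\|X-X_j\|\le t_0$ and $a_j/2<A\le a_j$, one of them is within $96\kappa e_j/a_j$ of $X_j$.*

*Proof for Theorem 3.2.* Run Lemmas B.1 and B.4 for every power of two $\lambda\in[\zeta^2/n,1]$. Run Lemma B.5 on every resulting atom and every level. Let $L$ consist of all the outputs and one arbitrary atom.

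By (3), the indices with $\omega^2a_j^2<2e_j^2$ have $\sum a_j^2\lesssim\eta^2$. Assign each other index the power of two $\lambda\in(\omega^2a_j^2/2,\ \omega^2a_j^2]$. It lies in our range and satisfies the first condition in (7).

By Lemma B.3, $\sum_j\|(I-Q_2)v_j\|^2\le\kappa^2N_\lambda$, and likewise for the $w_j$. So at most $128\kappa^2N_\lambda/t_0^2$ of the indices assigned to $\lambda$ violate the second condition. Each has $a_j^2\le2\lambda/\omega^2$. Over all scales, these indices have $\sum a_j^2\lesssim\sum_\lambda\lambda N_\lambda\lesssim\eta^2$.

With probability at least $0.995$, all remaining indices have $a_j\theta_j\le96\kappa e_j$. The theorem follows from (3) and $\theta_j\le2$. □

## C Phase II: Selecting k Atoms

Close $L$ under negation, and let $\widehat X_j\in L$ be nearest to $X_j$. Here and in Appendix H, replace $e_j$ by $\max\{e_j,\ a_j\|\widehat X_j-X_j\|\}$ and $\eta$ by $\eta+\mathrm{cost}(L)$. Lemma 2.5 remains true, and $\sum_je_j^2\lesssim\eta^2$. Set

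$$\rho=\frac1{8\kappa},\qquad\mu=\frac1{4096\kappa^8},\qquad\Lambda=\frac{16\kappa^2}{\mu^2}.$$

Go through the levels $A$ in decreasing order. For each $X^0\in L$ with $r_A(X^0)\le\mu$, let $X$ minimize $r_{A/(8\kappa)}$ among the elements of $L$ within $\rho$ of $X^0$. We call $(X,A)$ a *candidate*. By monotonicity of the residual,

$$r_{A/(8\kappa)}(X)\le\mu. \tag{8}$$

Let $Y_1,Y_2,\dots$ be the atoms accepted so far. Regard them as vectors in $\mathbb R^{n^2}$, and let $B=\sum_iY_iY_i^\top$. Accept the candidate if

- **(i)** $d_\pm(X,Y_i)>2\rho$ for all $i$, and
- **(ii)** $\langle X,B(\Lambda I+B)^{-1}X\rangle\le\mu^2$.

After the scan, output the first $k$ accepted atoms, or an arbitrary atom if none was accepted.

Let $A_i$ be the level of $Y_i$. We say $Y_i$ is *matched to $j$* if $d_\pm(Y_i,X_j)\le\rho$, and *spurious* if it is matched to no index. Since $d_\pm(X_j,X_l)\ge\sqrt2/\kappa$ for $j\ne l$, an atom is matched to at most one index. By (i), an index has at most one matched atom.

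**Lemma C.1.** *If a candidate $(X,A)$ has $d_\pm(X,X_j)\le3\rho$, then $A\,d_\pm(X,X_j)\le96\kappa^2e_j$.*

**Lemma C.2.** *The spurious atoms satisfy $\sum A_i^2\lesssim\eta^2$.*

**Lemma C.3.** *Let $J$ be the set of indices $j$ with no matched atom of level greater than $a_j/2$. Then $\sum_{j\in J}a_j^2\lesssim\eta^2$.*

*Proof for Theorem 3.3.* Lemma C.3 handles the indices in $J$. If $j\notin J$ and its matched atom $Y_i$ is in the output, Lemma C.1 gives $a_j\,d_\pm(Y_i,X_j)\le192\kappa^2e_j$.

It remains to consider matched atoms that come after the first $k$. At most $k$ atoms are matched, so if $m$ of them are dropped, at least $m$ of the first $k$ are spurious. These spurious atoms have levels at least as large as the dropped ones. By Lemma C.2, the dropped indices outside $J$ have $\sum a_j^2\le4\sum_{\text{spurious}}A_i^2\lesssim\eta^2$. □

## D Phase III: From a Constant Factor to 1+γ

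*Proof for Theorem 3.4.* Let $\theta_j$ refer to the given atoms. By (4), there is $C_1=(2\kappa)^{O(1)}\ge1$ such that their cost and $\mathrm{dist}(T,F_0)$ are both at most $C_1\eta$. Set

$$\theta_0=\frac\gamma{2\kappa C_1},\qquad\alpha=\frac{\gamma^2\theta_0}{16C_1^2},\qquad m=\Big\lceil\frac k{\alpha^2}\Big\rceil,\qquad\delta=\frac\alpha{2\kappa}.$$

**1. Splitting $S$.** If $\theta_j\le\theta_0$, write the nearest signed atom as $\hat v_j\hat w_j^\top$, with $\langle\hat v_j,v_j\rangle$ and $\langle\hat w_j,w_j\rangle$ both positive. Then $\|v_j-\hat v_j\|$ and $\|w_j-\hat w_j\|$ are at most $\theta_j$, and

$$X_j=\hat v_j\hat w_j^\top+v_j(w_j-\hat w_j)^\top+(v_j-\hat v_j)w_j^\top-(v_j-\hat v_j)(w_j-\hat w_j)^\top .$$

If $\theta_j>\theta_0$, leave $X_j$ as it is. This gives $S=S_0+S_1+S_2$, where $S_0\in F_0$, $S_2$ collects the second order terms, and

$$S_1=\sum_jb_j\,u_j\otimes v_j\otimes z_j+\sum_jb_j'\,u_j\otimes y_j\otimes w_j .$$

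Here $y_j,z_j$ are unit vectors and $0\le b_j,b_j'\le a_j\theta_j/\theta_0$. Thus $\|b\|,\|b'\|\le C_1\eta/\theta_0$. By Lemma 2.2, $\|S_2\|\le\kappa\theta_0C_1\eta=\gamma\eta/2$.

**2. Greedy steps.** For $s=0,\dots,m-1$, let $R_s$ be $T$ minus its projection onto $F_s$. Apply Lemma F.1 to $R_s$ twice, with the third mode and then the second mode in the role of $x$. Complete each pair found with the best unit vector in the remaining mode. Among these unit rank one tensors, take the one with the largest correlation $c_s\ge0$ with $R_s$, and add it to $F_s$ to span $F_{s+1}$. Output the projection of $T$ onto $F_m$, which has at most $k+m$ terms.

Take the failure probability in Lemma F.1 to be $1/(400km)$. Then with probability at least $0.995$, its conclusion holds at every step for all $2k$ terms of $S_1$.

**3. The error.** Since $\|R_{s+1}\|^2\le\|R_s\|^2-c_s^2$, some step has $c_s\le C_1\eta/\sqrt m$. At that step,

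$$R_s(u_j,v_j,z_j)\le c_s+\delta\sigma_j,\qquad\sigma_j=\max\{\|R_s(u_j,\cdot,\cdot)\|,\ \|R_s(\cdot,v_j,\cdot)\|\}.$$

Lemma 2.2 gives $\sum_j\sigma_j^2\le2\kappa^2C_1^2\eta^2$. The second sum in $S_1$ is treated in the same way. By Cauchy–Schwarz,

$$\langle R_s,S_1\rangle\le\frac{2C_1^2\eta^2}{\theta_0}\Big(\sqrt{k/m}+2\kappa\delta\Big)\le\frac{\gamma^2\eta^2}4 .$$

As $R_s$ is orthogonal to $F_s$,

$$\|R_s\|^2=\langle R_s,E+S_1+S_2\rangle\le\|R_s\|\big(\|E\|+\gamma\eta/2\big)+\gamma^2\eta^2/4 .$$

Hence $\|R_s\|\le\|E\|+\gamma\eta$, and later steps do not increase the error. □

## E Proof for Theorem 5.1

We use the standard isometry between Gaussian $L^2$ and the direct sum of the spaces of symmetric tensors, under which $h_r(\langle q,x\rangle)$ corresponds to $q^{\otimes r}$. Norms of random variables are $L^2$ norms.

Let $\varepsilon'=\varepsilon/(2\kappa)^{C'}$ for a large constant $C'$. Since $0\in\mathcal C$, we can fix $f\in\mathcal C$ whose squared error is at most one and within $\varepsilon'$ of the infimum. Then $\|f\|\le2$. Clip the labels to $[-1/\varepsilon',1/\varepsilon']$. This moves $y$ by at most $\varepsilon'$, so we work with the clipped label.

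The coefficients of $y$ on any $M$ orthonormal functions can now be estimated to total error $\varepsilon'$ from $100M/\varepsilon'^4$ samples, with probability $0.99$, by Markov's inequality. Write $\|y-f\|^2=\alpha^2+\beta^2$, where $\alpha$ is the norm of the projection of $y-f$ onto polynomials of degree at most $D$.

**1. Finding directions.** Estimate the Hermite tensors of $y$ of degrees $3p,\dots,D$. Stack them into one third order tensor $T$, with first mode $\bigoplus_{r=3p}^D(\mathbb R^d)^{\otimes(r-2p)}$ and two modes $(\mathbb R^d)^{\otimes p}$. Pad with zeros to make the dimensions equal. The corresponding tensor of $f$ is $S=\sum_ja_j\,u_j\otimes q_j^{\otimes p}\otimes q_j^{\otimes p}$, where

$$a_j^2=\sum_{r=3p}^Dc_{j,r}^2,\qquad u_j=q_j^{\otimes p}\otimes\frac1{a_j}\bigoplus_{r=3p}^Dc_{j,r}\,q_j^{\otimes(r-3p)} .$$

If $a_j=0$, use any unit vector as the last factor. By Lemma 2.2 the $u_j$ are $\kappa$-conditioned, and $\sum_ja_j^2\le4\kappa^2$. Also, $\|T-S\|\le\alpha+\varepsilon'$ and $\|T\|\le2$. Theorem 3.2 with $\zeta=\varepsilon'$ gives a list with

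$$\sum_ja_j^2\theta_j^2\lesssim(\alpha+\varepsilon')^2 .$$

For each atom in the list, take its left factor, drop the padding, symmetrize, and apply Lemma F.3. Let $V$ be the set of resulting vectors. If $\theta_j\le0.1$, some $\hat q_j\in V$ has $\sin\angle(\hat q_j,q_j)\le4\theta_j/\sqrt p$.

**2. The feature space.** Let $R=D+\lceil p/\varepsilon'^2\rceil$. Let $\mathcal H$ be spanned by the polynomials of degree at most $D$ and by the functions corresponding to

$$\mathrm{Sym}\big(z\otimes\hat q^{\otimes(r-p)}\big),\qquad z\in(\mathbb R^d)^{\otimes p},\quad\hat q\in V,\quad D<r\le R .$$

For $D<r\le R$ and $\theta_j\le0.1$, approximate $q_j^{\otimes r}$ by $q_j^{\otimes p}\otimes(\langle\hat q_j,q_j\rangle\hat q_j)^{\otimes(r-p)}$. The squared error is $1-\langle\hat q_j,q_j\rangle^{2(r-p)}\le16r\theta_j^2/p$. If $\theta_j>0.1$, approximate it by zero, with squared error $1\le100r\theta_j^2/p$. In degrees above $R$, use zero for every $j$.

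Every error tensor has $q_j^{\otimes p}$ as a factor, so Lemma 2.2 applies to their sum. Symmetrization does not increase norms. By (b),

$$\mathrm{dist}(f,\mathcal H)^2\le\kappa^2\sum_j\Big(\frac{100\theta_j^2}p+\frac1R\Big)\sum_{r>D}r\,c_{j,r}^2\ \lesssim\ \nu\alpha^2+\varepsilon'^2 .$$

Since $\mathrm{dist}(y-f,\mathcal H)\le\beta$, there is $C_2=(2\kappa)^{O(1)}$ such that

$$\mathrm{dist}(y,\mathcal H)\le\beta+C_2\sqrt\nu\,\alpha+C_2\varepsilon'\le\sqrt{1+C_2^2\nu}\ \|y-f\|+C_2\varepsilon' . \tag{9}$$

**3. Regression.** The space $\mathcal H$ has dimension $(d^D\kappa/\varepsilon)^{O(1)}$. For each $\hat q$, let $z$ range over products of vectors from an orthonormal basis containing $\hat q$. The generators are then multiples of products of univariate Hermite polynomials, so they are easy to evaluate.

The inner product of two generators of degree $r$ is $1/r!$ times the permanent of an $r\times r$ matrix with $r-p$ equal columns. Ryser's formula computes it in time $2^p\mathrm{poly}(r)$. We can therefore orthonormalize the generators and estimate the projection of $y$ to error $\varepsilon'$ from fresh samples. Squaring (9), with the additional errors of order $\varepsilon'$, proves the theorem. □

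## F Shared Lemmas

*Proof for Lemma 2.5.* For the first claim, take $x=u_j^*/a_j$.

Now write $X=vw^\top=T(x)+\Delta$, with $v,w$ unit vectors, $\|x\|\le\kappa/A$ and $\|\Delta\|=r_A(X)$. Contracting with $v_j^*$ gives

$$\langle v,v_j^*\rangle\,w=a_j\langle u_j,x\rangle\,w_j+E(x,v_j^*,\cdot)+\Delta^\top v_j^* . \tag{10}$$

The left side is within $\kappa\|X-X_j\|\le1/2$ of $w_j$, so its norm is at least $1/2$. The last two terms have total norm at most $\kappa s$, where $s=r_A(X)+e_j/A$. Projecting orthogonally to $w_j$ gives $\sin\angle(w,w_j)\le2\kappa s$. Similarly, $\sin\angle(v,v_j)\le2\kappa s$. Since $\langle X,X_j\rangle\ge0$,

$$\|X-X_j\|^2\le2(1-\langle X,X_j\rangle^2)\le2\sin^2\angle(v,v_j)+2\sin^2\angle(w,w_j)\le16\kappa^2s^2 .$$

This proves item 1. Taking norms in (10) gives $1/2\le\kappa(a_j+e_j)/A+\kappa r_A(X)$, which proves item 2. □

**Lemma F.1** (Random contraction). *Given a tensor $R$ and $\delta,\beta\in(0,1/2)$, in time $n^{O(\delta^{-4})}\log(1/\beta)$ we find a random list of pairs of unit vectors with the following property. For any fixed unit vectors $x,y_0,z_0$, with probability at least $1-\beta$, some pair $(y,z)$ satisfies*

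$$R(x,y,z)\ge R(x,y_0,z_0)-\delta\sigma,\qquad\sigma=\max\{\|R(\cdot,y_0,\cdot)\|,\ \|R(\cdot,\cdot,z_0)\|\}.$$

*Proof.* Include $(y,z)$ and $(-y,z)$ for one arbitrary pair. We may then assume that the right side is positive, and hence that $\sigma>0$.

Let $R_i$ be the coordinate slices along the first mode. For $\tau>0$, let $Q$ and $Q'$ project onto the eigenvectors with eigenvalue at most $\tau^2$ of $\sum_iR_iR_i^\top$ and of $\sum_iR_i^\top R_i$, respectively. There are at most $2n+1$ distinct pairs $(Q,Q')$. For each, repeatedly draw $g\sim\mathcal N(0,I)$ and list a top singular pair of $G=QR(g)Q'$.

Let $\delta'=\delta/4$, and consider $\tau=\sigma/\delta'$. Then $\|(I-Q)y_0\|\le\delta'$ and $\|(I-Q')z_0\|\le\delta'$. Also $\|R(\cdot,Qy_0,\cdot)\|\le\sigma$, because $Q$ is a spectral projector. So $N=QR(x)Q'$ satisfies

$$\|N\|_{op}\ge R(x,y_0,z_0)-R(x,(I-Q)y_0,z_0)-R(x,Qy_0,(I-Q')z_0)\ge R(x,y_0,z_0)-2\delta'\sigma .$$

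Write $G=g_1N+G'$, where $g_1=\langle g,x\rangle$ is independent of $G'$. The matrix $G'$ is a Gaussian series with $\|\mathbb EG'G'^\top\|_{op}$ and $\|\mathbb EG'^\top G'\|_{op}$ at most $\tau^2$. For such a series, $\Pr(\|G'\|_{op}\ge\ell\tau)\le2ne^{-\ell^2/2}$ [17]. Take $\ell=\sqrt{2\log(4n)}$.

With probability $n^{-O(\delta^{-4})}$, both $\|G'\|_{op}\le\ell\tau$ and $g_1\ge\ell/\delta'^2$ hold. Then $\|G/g_1-N\|_{op}\le\delta'\sigma$. In particular $G\ne0$, so its top singular vectors $y,z$ lie in the ranges of $Q,Q'$. They satisfy $R(x,y,z)=y^\top Nz\ge\|N\|_{op}-2\delta'\sigma$. Repetition gives the stated probability. □

**Lemma F.2.** *Let $P^\perp$ project onto the orthogonal complement of $X_1,\dots,X_k$. Every atom $X$ satisfies $\min_jd_\pm(X,X_j)\le4\kappa^3\|P^\perp X\|$.*

*Proof.* Write $X=\sum_ic_iX_i+P^\perp X$, and let $s=\|P^\perp X\|$. The matrix $(v_i^{*\top}Xw_l^*)_{i,l}$ has rank at most one and is within $\kappa^2s$ of $\mathrm{Diag}(c)$. By the Eckart–Young theorem, removing the entry $c_j$ of largest magnitude from $c$ leaves a vector of norm at most $\kappa^2s$. Thus $\|X-c_jX_j\|\le2\kappa^3s$. Finally, $d_\pm(X,X_j)\le\sqrt2\,\|X-c_jX_j\|$. □

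**Lemma F.3.** *Let $Z$ be a symmetric tensor within $\theta\le0.1$ of $\pm q^{\otimes p}$, where $\|q\|=1$. In time $d^{O(p)}$ we find a unit vector $\hat q$ with $\sin\angle(\hat q,q)\le4\theta/\sqrt p$.*

*Proof.* Start with any unit vector $z_0$. For $m=0,\dots,p-1$, contract $Z$ with $m$ copies of $z_m$, and flatten the result to a matrix $B$ with $d$ rows. Let $z_{m+1}$ be its top left singular vector. Output $z_p$.

Let $s_m=\sin\angle(z_m,q)$. We show that $s_m\le1/\sqrt{m+1}$ implies $s_{m+1}\le4\theta/\sqrt{m+1}$. The latter bound is at most $1/\sqrt{m+2}$, so the lemma follows by induction.

Let $B'$ be the part of $B$ that comes from the error $Z\mp q^{\otimes p}$. Consider the $m+1$ projectors that apply $I-z_mz_m^\top$ to one of the first $m+1$ modes and $z_mz_m^\top$ to the other $m$. They are mutually orthogonal, and by symmetry they give the error the same norm. Hence $\|(I-z_mz_m^\top)B'\|\le\theta/\sqrt{m+1}$, and

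$$\|(I-qq^\top)B\|=\|(I-qq^\top)B'\|\le\frac\theta{\sqrt{m+1}}+\theta s_m\le\frac{2\theta}{\sqrt{m+1}} .$$

Also $\|B\|_{op}\ge(1-s_m^2)^{m/2}-\theta\ge e^{-1/2}-0.1>1/2$. The claim follows from $s_{m+1}\le\|(I-qq^\top)B\|/\|B\|_{op}$. □

## G Proofs for Section B

### G.1 Proof for Lemma B.1

Let $c=1.003$, and consider the potential

$$\Psi=\|T'\|^2+\lambda\,\mathrm{Tr}H_1-\log\det H_1+c\sum_{m=2,3}(\mathrm{Tr}H_m-\log\det H_m).$$

With the other two matrices fixed, it is minimized by $H_1=(\lambda I+\Phi_1)^{-1}$, and by $H_m=(I+\Phi_m/c)^{-1}\preceq I$ for $m=2,3$.

Start with three identity matrices. In each round, first minimize over $H_1$. Stop if, for both $m=2,3$, all eigenvalues $\ell_i$ of $H_m^{1/2}(I+\Phi_m/c)H_m^{1/2}$ lie in $[0.999,1.001]$. In that case (5) holds. Otherwise, minimize over a violating $H_m$. This lowers $\Psi$ by $c\sum_i(\ell_i-1-\log\ell_i)=\Omega(1)$.

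Initially $\Psi=O(n)$, and always $\Psi\ge n\log\lambda$. So there are $O(n\log(2/\lambda))$ rounds. □

### G.2 Proof for Lemma B.2

Let $s=\|H_2^{-1/2}v_j^*\|$, and consider

$$M=H_1^{1/2}\,T(\cdot,v_j^*,\cdot)\,H_3^{1/2}=a_j(H_1^{1/2}u_j)(H_3^{1/2}w_j)^\top+\Delta,\qquad\|\Delta\|\le e_j/\sqrt\lambda\le1 .$$

Since $M=T'(\cdot,H_2^{-1/2}v_j^*,\cdot)$, the first inequality in (6) gives $\|M\|_{op}\le s$. So the rank one term has norm at most $s+1$, and $\|M\|\le s+2$. By (5),

$$s^2\le2\kappa^2+0.999\|M\|^2\le2\kappa^2+0.999(s+2)^2 .$$

Hence $s=O(\kappa)$. From $\langle v_j,v_j^*\rangle=1$ we get $\|H_2^{1/2}v_j\|\ge1/s$. The same argument applies to $w_j$. Finally, $a_j\|H_1^{1/2}u_j\|\le(s+1)/\|H_3^{1/2}w_j\|=O(\kappa^2)$. □

### G.3 Proof for Lemma B.3

Consider the numbers $e_i$, together with the singular values of the flattenings of $E$ along modes 2 and 3. Let $N_\lambda$ count those that exceed $\sqrt\lambda$. Summing geometric series gives

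$$\sum_\lambda\lambda N_\lambda\le2\sum_ie_i^2+4\|E\|^2\lesssim\eta^2 .$$

The eigenvalues of $\Phi_2$ are the squared singular values of the map $y\mapsto H_1^{1/2}T(\cdot,y,\cdot)H_3^{1/2}$. Split this map into three parts.

- The components with $e_i^2\le\lambda$ give a map of spectral norm $O(\kappa^4)$. Indeed, by Lemmas 2.2 and B.2 and $H_3\preceq I$, the image of a unit vector $y$ has norm at most $\kappa\cdot O(\kappa^2)\cdot(\sum_i\langle v_i,y\rangle^2)^{1/2}$.
- Each other component gives a map of rank at most one.
- The singular values of the part coming from $E$ are at most $\lambda^{-1/2}$ times those of its mode 2 flattening.

So the map is within spectral distance $O(\kappa^4)$ of one with rank at most $N_\lambda$. By (5), all but at most $N_\lambda$ eigenvalues of $H_2^{-1}$ are $O(\kappa^8)$. The same holds for $H_3^{-1}$. □

### G.4 Proof for Lemma B.4

Fix $j$ satisfying (7). Let $v',w'$ be the normalizations of $H_2^{1/2}v_j$ and $H_3^{1/2}w_j$, and let $X'=v'w'^\top$. By Lemma B.2,

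$$b:=a_j\|H_2^{1/2}v_j\|\,\|H_3^{1/2}w_j\|=\Omega(a_j/\kappa^2).$$

So $\kappa\sqrt\lambda/b\le\xi$, where $\xi$ is an absolute constant times $\kappa^3\omega$. Choose $\omega$ so that $\xi\le10^{-6}$ and $8\sqrt{K\xi}\le t_0/8$.

**1. Constant accuracy.** Let $x=H_1^{-1/2}u_j^*/b$. Then $\|T'(x)-X'\|\le e_j/b\le\xi$. The formula for $H_1$ gives

$$\|x\|^2=\|T'(x)\|^2+\lambda\|u_j^*\|^2/b^2\le(1+2\xi)^2 .$$

Thus $N=T'(x/\|x\|)$ has $\|N\|\le1$ and $\langle N,X'\rangle\ge1-3\xi$.

Apply Lemma F.1 to $T'$ with $\delta=10^{-6}$ and $\beta=1/(200n)$. By (6), it finds an atom $X$ with $\langle N,X\rangle\ge1-3\xi-2\delta$. Both $X$ and $X'$ are within $\sqrt{6\xi+4\delta}$ of $N$, so $\|X-X'\|\le0.01$.

**2. Power iteration.** Let $\Pi=T'T'^*$, so that $0\preceq\Pi\preceq I$. Starting from every atom found in step 1, repeatedly replace $X$ by the atom nearest to $\Pi X$. This atom is given by a top singular pair.

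By step 1, $\|T'^*X'\|^2\ge1-6\xi$. Hence $\|\Pi X'-X'\|\le\sqrt{6\xi}$. For a unit vector $z\perp w'$, (6) gives

$$\|\Pi(v'z^\top)\|^2\le\|T'^*(v'z^\top)\|^2\le1.005-\|T'^*X'\|^2\le0.08^2 .$$

The same bound holds for $yw'^\top$ with $y\perp v'$ a unit vector.

Suppose $t=\|X-X'\|\le0.01$. Splitting both factors of $X$ along $v'$ and $w'$ gives

$$X=cX'+v'z^\top+yw'^\top+Z,$$

where $z\perp w'$, $y\perp v'$, $1-c=t^2/2$, $\|y\|^2+\|z\|^2\le t^2$ and $\|Z\|\le t^2$. Therefore

$$\|\Pi X-X'\|\le\sqrt{6\xi}+0.08\sqrt2\,t+1.5t^2\le\sqrt{6\xi}+0.14t .$$

The next iterate is at most twice as far from $X'$, so it is within $5\sqrt\xi+0.28t\le0.01$. After $O(\log(1/\xi))$ steps, we have an atom within $8\sqrt\xi$ of $X'$.

**3. Undoing the scaling.** For each final atom $yz^\top$, list the normalization of $(Q_2H_2^{-1/2}y)(Q_3H_3^{-1/2}z)^\top$, unless it is zero. For the atom from step 2, we can choose signs so that $\|y-v'\|$ and $\|z-w'\|$ are at most $8\sqrt\xi$. With $s=\|H_2^{1/2}v_j\|\le1$, we have $sQ_2H_2^{-1/2}v'=Q_2v_j$. So

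$$\|sQ_2H_2^{-1/2}y-v_j\|\le8\sqrt{K\xi}+\|(I-Q_2)v_j\|\le t_0/4 .$$

After normalization, this factor is within $t_0/2$ of $v_j$. The other factor is within $t_0/2$ of $w_j$, and the lemma follows. □

### G.5 Proof for Lemma B.5

We describe one step with radius $t\le t_0$, starting from $X=vw^\top$. Minimize the convex function $r_A$, to additive accuracy $t^2$, over the ball

$$\{Y=\alpha vw^\top+vz^\top+yw^\top:\ y\perp v,\ z\perp w,\ \|Y-X\|\le t\}.$$

The ellipsoid method does this in time $\mathrm{poly}(n,\log(1/t))$. The matrix $Y'=Y+yz^\top/\alpha$ has rank one, and $\|Y'-Y\|\le t^2$. Return $X^+=Y'/\|Y'\|$.

Suppose $\|X-X_j\|\le t$, and let $\xi=e_j/a_j$. The matrix $X_j-(I-vv^\top)X_j(I-ww^\top)$ lies in the ball and is within $t^2$ of $X_j$. By Lemma 2.5, $r_A(Y)\le\xi+2t^2$, and so $r_A(Y')\le\xi+3t^2$.

Since $\|Y'-X_j\|\le3t$, we have $\|Y'\|\ge1/2$ and $\|X^+-X_j\|\le6t\le\frac1{2\kappa}$. Rescaling gives $r_{A/2}(X^+)\le2\xi+6t^2$. Item 1 of Lemma 2.5, at $A/2>a_j/4$, now gives

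$$\|X^+-X_j\|\le24\kappa(\xi+t^2).$$

This is at most $t/2$ whenever $t\ge96\kappa\xi$.

Run the step with radii $t_0,t_0/2,t_0/4,\dots$, and list all iterates, including the first. The distance to $X_j$ stays at most the radius up to the first radius below $96\kappa\xi$. Since $\xi\ge\zeta/(2\kappa\sqrt n)$, it suffices to run $O(\log(n/\zeta))$ steps. □

## H Proofs for Section C

### H.1 Proof for Lemma C.1

If $A\le16\kappa e_j/\rho$, the claim follows from $d_\pm(X,X_j)\le3\rho$. So assume $e_j<\rho A/(16\kappa)$. By symmetry under negation, assume $\|X-X_j\|\le3\rho$.

The atom $X^0$ that produced the candidate is within $4\rho=\frac1{2\kappa}$ of $X_j$, and $r_A(X^0)\le\mu$. Lemma 2.5 gives

$$\|X^0-X_j\|\le4\kappa(\mu+e_j/A)\le\frac\rho2,\qquad a_j\ge\frac A{4\kappa}-e_j\ge\frac A{8\kappa}.$$

Hence $\|\widehat X_j-X_j\|\le e_j/a_j\le\rho/2$. So $\widehat X_j$ is within $\rho$ of $X^0$, and by the choice of $X$,

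$$r_{A/(8\kappa)}(X)\le r_{A/(8\kappa)}(\widehat X_j)\le2e_j/a_j\le16\kappa e_j/A .$$

Applying Lemma 2.5 to $X$ gives $\|X-X_j\|\le4\kappa(16\kappa+8\kappa)e_j/A$. □

### H.2 Proof for Lemma C.2

Let $M_i=\Lambda I+\sum_{l<i}Y_lY_l^\top$ and $Z_i=\Lambda M_i^{-1}Y_i$. Then $\|Z_i\|\le1$. Since $0\preceq I-\Lambda M_i^{-1}\preceq I$, test (ii) gives $\|Y_i-Z_i\|\le\mu$. By the Sherman–Morrison formula,

$$M_i^{-1}-M_{i+1}^{-1}=\frac{Z_iZ_i^\top}{\Lambda^2\big(1+\langle Y_i,M_i^{-1}Y_i\rangle\big)}\succeq\frac{Z_iZ_i^\top}{2\Lambda^2}.$$

Summing over all accepted atoms gives $\sum_iZ_iZ_i^\top\preceq2\Lambda I$.

Let $Y_i$ be spurious. By Lemma F.2, $\|P^\perp Y_i\|^2\ge\rho^2/(16\kappa^6)=4\mu$. By (8), $\|Y_i-T(x)\|\le\mu$ for some $x$ with $\|x\|\le8\kappa^2/A_i$. Since $P^\perp T(x)=P^\perp E(x)$,

$$4\mu\le\langle Y_i,P^\perp Y_i\rangle\le\langle Z_i,P^\perp Y_i\rangle+\mu\le\langle Z_i,P^\perp E(x)\rangle+2\mu\le\frac{8\kappa^2}{A_i}\|E^*P^\perp Z_i\|+2\mu .$$

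Thus $A_i\le4\kappa^2\|E^*P^\perp Z_i\|/\mu$. The lemma follows from $\sum_i\|E^*P^\perp Z_i\|^2\le2\Lambda\|E\|^2$. □

### H.3 Proof for Lemma C.3

If $Y_i$ is matched to $l$, let $\Delta_i$ be its difference from the nearer of $\pm X_l$. If $Y_i$ is spurious, let $\Delta_i=Y_i$. By Lemmas C.1 and C.2,

$$\sum_iA_i^2\|\Delta_i\|^2\lesssim\eta^2. \tag{11}$$

The indices with $a_j<400\kappa^2e_j/\mu$ have $\sum a_j^2\lesssim\eta^2$. Fix any other $j\in J$, and take the level $A\in(a_j/2,a_j]$. Then $r_A(\widehat X_j)\le2e_j/a_j\le\mu$. So $\widehat X_j$ produces a candidate $(X,A)$ within $2\rho$ of $X_j$. By Lemma C.1, $d_\pm(X,X_j)\le\mu/2$. Since $j\in J$, this candidate was rejected.

Suppose it failed test (i). Then an earlier accepted atom, of level at least $A$, is within $3\rho$ of $\pm X_j$. By Lemma C.1 it is within $\mu/2$, so it is matched to $j$. This contradicts $j\in J$.

So the candidate failed test (ii). The seminorm $\langle Z,B(\Lambda I+B)^{-1}Z\rangle^{1/2}$ is at most $\|Z\|$, so its value at $X_j$ exceeds $\mu/2$. Therefore $\langle X_j,BX_j\rangle>\Lambda\mu^2/4=4\kappa^2$. Summing over the atoms accepted before this candidate,

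$$4\kappa^2<\sum_i\langle X_j,Y_i\rangle^2\le2\sum_{l=1}^k\langle X_j,X_l\rangle^2+2\sum_i\langle X_j,\Delta_i\rangle^2\le2\kappa^2+2\sum_i\langle X_j,\Delta_i\rangle^2 .$$

These atoms all have $A_i>a_j/2$. Hence $a_j^2\le4\sum_iA_i^2\langle X_j,\Delta_i\rangle^2$, where the sum may now run over all accepted atoms. Sum this over $j$. Since $\sum_j\langle X_j,\Delta_i\rangle^2\le\kappa^2\|\Delta_i\|^2$, the lemma follows from (11). □
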